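# Competing for an Equally Patient Customer with Logit Loyalty and Secret Prices: Two Firms Cannot Collude, Three Patient Firms Can

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study firms that repeatedly make secret, personalized price offers to a forward-looking customer. Her loyalty and the firms' costs may evolve with her purchases in an arbitrary bounded way. The market is covered, prices may fall below cost, taste shocks are logit, and all players share a discount factor. We consider perfect public equilibria with bounded prices. With two firms there is exactly one such equilibrium for every discount factor below one. It is Markov, and it is obtained by solving a single-agent control problem. With three or more firms, under a long-run averaging condition that last-purchase loyalty models satisfy, the set of pure equilibrium payoffs converges to an explicit full-dimensional polytope as the players become patient. In particular, each of three identical patient firms can earn more than each of two. For two firms we also obtain sharp uniqueness thresholds for other regular symmetric shocks and, in the additive loyalty model, for Markov equilibria under unequal patience.

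*Keywords:* Customer loyalty, forward-looking customers, cost asymmetry, equilibrium uniqueness, collusion.

## 1. Introduction

Models of dynamic price competition commonly let firms plan ahead while customers look only at today's prices. Tulabandhula, Ouksel and Nguyen (2021), henceforth TON, use such a model to ask how loyalty and cost differences shape a market. In their infinite horizon game, two firms compete for each customer separately, and her loyalty depends on her last purchase. They list forward-looking customers and evolving loyalties and costs as open directions. They also suggest that nothing is lost by considering only two firms.

Richer dynamics appear to come at the price of indeterminacy. With myopic buyers, a logit duopoly whose costs depend on past sales can have several Markov equilibria (Besanko et al., 2010). Computations in a related model show that many equilibria disappear when buyers look ahead (Sweeting et al., 2022). The uniqueness theorems we know of rely on special dynamics, symmetry, a buyer who designs the auction, or the absence of private taste shocks.

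We show that an equally patient logit customer removes the indeterminacy altogether when there are two firms, and that she fails to do so when there are three.

Three features define our setting. First, the state is arbitrary: it can record the last seller, a stock of goodwill, accumulated know-how or the date. Second, a firm sees who won the customer but not what its rivals offered. Third, firms may condition on the whole public history, so turn-taking and punishment schemes are allowed. Throughout, the market is covered, there is no price floor, and equilibrium means perfect public equilibrium with bounded prices. Our contributions are as follows.

- **Two firms (Theorem 1).** With logit shocks and a common discount factor, there is exactly one equilibrium, mixed strategies included. Total surplus solves the Bellman equation of a single decision maker. The average welfare loss per period is at most the largest scale of the taste shock, whatever the dynamics.
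- **Three or more firms (Theorem 2).** With the same shocks and discounting, and when long-run averages do not depend on the initial state, we find the exact limit of the set of pure equilibrium payoffs as the discount factor tends to one. It has full dimension and contains collusive outcomes.
- **Limits of uniqueness (Propositions 4 and 5).** For two firms and each regular symmetric shock distribution, we find the critical common discount factor below which all dynamics give uniqueness. The two-state loyalty game of TON is the worst case. In that game, with logit shocks, Markov equilibrium is unique for all parameters exactly when $\delta_A+\delta_B\le 1+\delta_C$, where $\delta_C$ is the customer's discount factor.
- **Loyalty against cost (Proposition 6).** In the setting of Theorem 1 with exponentially smoothed loyalty, a closed-form condition decides whether the high-cost firm gets most of a new customer's business.

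The closest antecedents are by Bergemann and Välimäki (1996, 2002, 2006), who study a long-lived buyer without private taste shocks. Working with total surplus is their idea, as is the observation that a strategic buyer and secret prices can defeat collusion. With private shocks the equilibrium is generally inefficient, so it cannot be identified with the planner's solution. Uniqueness can then fail, even for normal shocks.

Appendix A reviews further literature, Appendix B discusses the assumptions, Appendix C lists open questions, and Appendix D contains all proofs.

## 2. Problem Setting: Costs, Loyalty, and Foresight

*Firms with Costs:* There are $n\ge2$ firms, called $A$ and $B$ when $n=2$. The state $x$ belongs to an arbitrary set $X$. Firm $i$ has unit cost $c_i(x)$.

*Customer with Loyalty:* The customer is indexed by $C$. If she buys from firm $i$ at price $p_i$, she receives $u_i(x)+l(x)\varepsilon_i-p_i$. Here $u_i(x)$ carries her loyalty and $l(x)$ scales her taste shock. We write $w_i=u_i-c_i$.

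*Dynamics:* In each period the firms quote prices simultaneously. The customer then sees the prices and her shocks, and buys. After a purchase from $k$, the next state is drawn from a countably supported distribution $P_k(x,\cdot)$. We write $P_k\varphi(x)$ for the expectation of $\varphi$ under it.

**Assumption 1.** (i) The functions $u_i$ and $c_i$ are bounded, and $0<l_-\le l(x)\le l_+<\infty$. (ii) The customer buys exactly one unit per period. (iii) Any real price may be quoted. (iv) States and the identity of each seller are public. A price is seen only by the firm quoting it and by the customer. (v) The shock vectors are private to the customer, have mean zero, and are drawn from a fixed distribution independently of the past.

Assumption 1 is maintained throughout. Each result uses one of the following two.

**Assumption 2 (logit).** The $\varepsilon_i$ are independent standard Gumbel variables, centered to have mean zero.

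**Assumption 3 (regular duopoly).** We have $n=2$. The distribution $F$ of $\xi=\varepsilon_A-\varepsilon_B$ has a symmetric, positive, continuously differentiable density $f$ on $\mathbb R$, and $\mu=F/f$ is nondecreasing.

For $n=2$, Assumption 2 implies Assumption 3.

The *additive loyalty model* of TON is the following special case. There are two firms, costs are constant, and $l=1$. The state is $\alpha$ after a purchase from $A$ and $\beta$ after a purchase from $B$. The only nonzero loyalty terms are $u_A(\alpha)=s_\alpha\ge0$ and $u_B(\beta)=s_\beta\ge0$.

### 2.1 Single Stage Setting

Fix a state, and suppose each player $j\in\{1,\dots,n,C\}$ receives a further amount $U_j(k)$ if firm $k$ makes the sale. Let $V_j$ denote $j$'s expected total payoff.

*Two Firms:* Define the joint value of a sale by $k$, and the advantage of $A$, by
$$a_k=w_k+U_A(k)+U_B(k)+U_C(k),\qquad d=(a_A-a_B)/l .$$
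The function $D(z)=z+\mu(z)-\mu(-z)$ is odd and has $D'\ge1$. For $d\in\mathbb R$, put
$$z=D^{-1}(d),\quad q=F(z),\quad \pi(d)=q\,\mu(z),\quad \Gamma(d)=qd+\int_{-z}^\infty \xi f(\xi)\,d\xi .$$

**Proposition 1.** *Under Assumption 3, the single stage game has exactly one equilibrium among mixed strategies with bounded support. It is pure, firm $A$ sells with probability $q$, and*
$$p_A=c_A+l\mu(z)-U_A(A)+U_A(B),\qquad V_A=U_A(B)+l\pi(d). \tag{1}$$
*The formulas for $B$ follow by exchanging the firms and replacing $(z,d)$ with $(-z,-d)$. Moreover,*
$$V_A+V_B+V_C=a_B+l\,\Gamma(d),\qquad \Gamma'(d)=q+\frac{2q-1}{D'(z)} . \tag{2}$$

*Any Number of Firms:* Under logit shocks, prices can be eliminated from the equilibrium conditions.

**Proposition 2.** *Under Assumption 2, purchase probabilities $(q_1,\dots,q_n)$ and payoffs $V$ arise in a pure equilibrium of the single stage game if and only if all $q_i$ are positive and, for every firm $i$,*
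$$V_i=\frac{lq_i+\sum_{k\ne i}q_kU_i(k)}{1-q_i}, \tag{3}$$
$$V_i+V_C=w_i-l-l\ln q_i+U_i(i)+U_C(i). \tag{4}$$
*The prices are then $p_i=c_i+l+V_i-U_i(i)$.*

### 2.2 Infinite Horizon Setting

*Strategies:* Player $j$ has discount factor $\delta_j\in[0,1)$. A public history $h$ lists past states, past sellers and the current state. A firm's strategy assigns a possibly random price to each $h$. The customer's strategy assigns a choice to each $h$, current price vector and current shock vector.

*Market Outcomes:* An *equilibrium* is a profile of such strategies that is optimal for every player after every public history, and whose prescribed prices all lie in some bounded interval. The customer must choose optimally at every price vector, and firms may deviate to any price. We identify customer strategies that differ only on null sets of shocks. An equilibrium is *Markov* if it depends on $h$ only through the current state.

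Public histories themselves form a state space, so $P_k$ also acts on functions of $h$.

**Lemma 1.** *A profile with bounded prices is an equilibrium with value functions $V_j$ if and only if the $V_j$ are bounded and, at each $h$, play is an equilibrium with payoffs $V_j(h)$ of the single stage game with $U_j(k)=\delta_jP_kV_j(h)$.*

With two firms, the three value functions can be replaced by one. For a bounded function $Z$ of public histories, define
$$d=\frac{w_A-w_B+(P_A-P_B)Z}{l},\qquad S=w_B+P_BZ+l\,\Gamma(d), \tag{5}$$
$$V_A=\sum_{t\ge0}\delta_A^tP_B^t[\,l\pi(d)\,],\qquad V_B=\sum_{t\ge0}\delta_B^tP_A^t[\,l\pi(-d)\,], \tag{6}$$
$$\Phi(Z)=\delta_CS+(\delta_A-\delta_C)V_A+(\delta_B-\delta_C)V_B . \tag{7}$$

**Proposition 3.** *Under Assumption 3, every equilibrium is pure. The formula $Z=\delta_AV_A+\delta_BV_B+\delta_CV_C$ gives a bijection between equilibria and bounded fixed points of $\Phi$. The firms' values are given by (6), and $S=V_A+V_B+V_C$. Markov equilibria correspond to fixed points that depend only on the current state.*

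## 3. Two Firms: Analysis and Insights

### 3.1 Uniqueness

**Theorem 1.** *Let $n=2$, let Assumptions 1 and 2 hold, and let all players have discount factor $\delta\in(0,1)$.*

*(a) There is exactly one equilibrium. It is pure and Markov. Its total surplus $S$ is the unique bounded solution of*
$$S=w_B+\delta P_BS+l\,\Gamma\!\left(\frac{w_A-w_B+\delta(P_A-P_B)S}{l}\right). \tag{8}$$
*The right side is a $\delta$-contraction in the supremum norm. Profits and prices follow from (5), (6) and (1) with $Z=\delta S$.*

*(b) There is a continuous concave function $R$ on $[0,1]$, the same for all such games, for which (8) reads*
$$S(x)=\max_{\theta\in[0,1]}\Big\{\theta\,(w_A+\delta P_AS)(x)+(1-\theta)(w_B+\delta P_BS)(x)+l(x)R(\theta)\Big\}.$$
*The optimal control determines the equilibrium probability $q$ of a sale by $A$ through the strictly increasing relation $\theta=q^2(2-q)/(1-q+q^2)$.*

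*(c) Let $S^*$ be the surplus attained by a planner who observes current shocks. Then $0\le(1-\delta)(S^*-S)\le l_+$ in every state. The constant $l_+$ cannot be improved.*

#### Discussion

Part (a) excludes both multiplicity of Markov equilibria and schemes in which the firms take turns, keep score or punish one another. With a single state, for example, static Nash prices are charged after every history, however patient the firms are.

The argument has two parts. First, with two firms, the event that $A$ loses is the event that $B$ wins. Everything promised to any player after a sale is therefore passed into today's allocation through the sum $a_k$ alone. When patience is equal, this sum depends only on total surplus, which then obeys its own recursion. Second, under logit shocks $0<\Gamma'<1$, so this recursion is monotone and contracts. The next subsection shows that both parts are needed.

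### 3.2 Other Shocks and Unequal Patience

Under Assumption 3, define $\kappa(F)=\sup_{d\ge0}\,(2\Gamma'(d)-1)$.

**Proposition 4.** *Let Assumption 3 hold, with a common discount factor $\delta\in(0,1)$. Then $1\le\kappa(F)\le2$.*

*(a) If $\delta\kappa(F)<1$, every game satisfying Assumption 1 has exactly one equilibrium.*

*(b) If $\delta\kappa(F)>1$, the additive loyalty model with $c_A=c_B$ and a suitable $s_\alpha=s_\beta>0$ has at least three Markov equilibria.*

*(c) For the standard normal distribution, $1<\kappa(F)\le1.006$. Uniqueness therefore always holds for $\delta\le0.99$, but can fail for $\delta$ close to one.*

**Proposition 5.** *Let $n=2$ and let Assumption 2 hold.*

*(a) Every game satisfying Assumption 1 has exactly one equilibrium if*
$$\frac{2|\delta_A-\delta_C|}{1-\delta_A}+\frac{2|\delta_B-\delta_C|}{1-\delta_B}<1-\delta_C .$$

*(b) The additive loyalty model has exactly one Markov equilibrium for all costs and all $s_\alpha,s_\beta\ge0$ if and only if $\delta_A+\delta_B\le1+\delta_C$.*

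*(c) Suppose $\delta_C=0$ and $\delta_A=\delta_B>(\sqrt5-1)/2$. With one state and identical firms, some equilibrium yields a joint profit above that of repeated static Nash play.*

### 3.3 Loyalty versus Cost

Consider the loyalty index of Guadagni and Little (1983). Let $X=[0,1]$ and $\rho\in[0,1)$. The state moves to $x_A=\rho x+1-\rho$ after a purchase from $A$, and to $x_B=\rho x$ otherwise. Let $u_A=s_\alpha x$ and $u_B=s_\beta(1-x)$ with $s_\alpha,s_\beta\ge0$, and let costs and $l$ be constant. Define
$$\Theta=\frac{s_\alpha-s_\beta}{2}\left(1+\frac{\delta(1-\rho)}{1-\delta\rho}\right)-(c_A-c_B).$$

**Proposition 6.** *In this model, under the hypotheses of Theorem 1, the probability $q(x)$ of a sale by $A$ is nondecreasing in $x$ and strictly decreasing in $c_A-c_B$. If the customer starts at $x=1/2$, her probability of buying from $A$ at any given date is above, equal to or below $1/2$ according as $\Theta$ is positive, zero or negative.*

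The cost handicap that superior loyalty can offset thus rises from $(s_\alpha-s_\beta)/2$ to $s_\alpha-s_\beta$ as $\delta$ goes from zero to one.

## 4. Three or More Firms: Analysis and Insights

### 4.1 The Limit Payoff Set

Starting from the zero function at $t=0$, define
$$\overline G_{t+1}=l\ln\sum_k e^{(w_k+P_k\overline G_t)/l},\qquad \underline G_{t+1}=\min_k\,(w_k+P_k\underline G_t),\qquad G^i_{t+1}=w_i-l+P_iG^i_t .$$
The first is the greatest expected surplus over $t+1$ periods. The second is the least surplus when choices ignore the shocks. The third is the surplus from always buying from $i$, less $l$ per period.

**Assumption 4.** The functions $\overline G_t/t$, $\underline G_t/t$ and $G^i_t/t$ converge uniformly on $X$ to constants $\overline g$, $\underline g$ and $g_i$.

This holds when there is one state, and whenever the state is the last seller (Appendix B). Let $E_\delta(x)\subset\mathbb R^{n+1}$ be the set of average payoff vectors $(1-\delta)V$ of pure equilibria starting at $x$.

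**Theorem 2.** *Let $n\ge3$, let Assumptions 1, 2 and 4 hold, and let all players have discount factor $\delta$. The set*
$$\mathcal P=\Big\{v:\ \ v_i\ge0\ \text{ and }\ v_i+v_C\ge g_i\ \text{ for every firm } i,\quad \underline g\le v_C+\sum_{i=1}^n v_i\le\overline g\Big\}$$
*is a compact polytope with nonempty interior. For every $x$, the set $E_\delta(x)$ converges to $\mathcal P$ in Hausdorff distance as $\delta\to1$. Each interior point of $\mathcal P$ belongs to $E_\delta(x)$ for all $\delta$ close enough to one.*

**Corollary 1.** *Under the hypotheses of Theorem 2, the following hold as $\delta\to1$ with the other parameters fixed.*

*(a) The supremum of firm $i$'s average profit over pure equilibria tends to $\overline g-\max_{j\ne i}g_j$. This is at least $l_-$, however high its cost.*

*(b) With one state and identical firms, the supremum of the average profit that all firms can earn simultaneously in a pure equilibrium tends to $l(1+\ln n)/(n-1)$. This is $1+\ln n$ times the static profit.*

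Theorem 2 uses history-dependent strategies. Markov uniqueness also fails with three firms, and this requires no patience.

**Proposition 7.** *For every common discount factor $\delta\in(0,1)$, there is a four-state logit game with three firms and at least two pure Markov equilibria.*

#### Discussion

By Theorem 1, two identical firms in a single state each earn exactly $l$ per period. By Corollary 1, three patient firms can each earn almost $l(1+\ln3)/2\approx1.049\,l$. Entry can therefore raise the profit of both incumbents.

The source of the difference is visible in (3). Firm $i$'s rewards after sales by its rivals affect its price only through their weighted average. With two or more rivals, these rewards can be moved apart while the average stays fixed. With one rival they cannot.

### 4.2 Managerial Insights

The following points apply to a covered logit market with secret offers and an equally patient customer.

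1. In a duopoly, the effect of a loyalty program or a cost reduction can be evaluated by solving one dynamic program. No equilibrium selection is needed.
2. A duopolist's value in (6) is accumulated along the path on which it loses every future sale. Its strength as a challenger is therefore central to its profit.
3. A buyer who admits a third supplier may make collusion possible where it was not, even if that supplier has very high costs.

## 5. Conclusion

In a covered market with secret offers and logit shocks, an equally patient customer makes dynamic duopoly pricing determinate for all bounded loyalty and cost dynamics. With three or more patient firms and state-independent long-run averages, pure equilibrium payoffs instead fill an explicit polytope. When customers look ahead, the restriction to two firms is a substantive one.

## Appendix A. Additional Literature Review

The reduction of each period to a static game with adjusted costs, and the function $D$, go back to Cabral and Riordan (1994). They prove Markov uniqueness when learning is irreversible. Cabral (2016) applies the same reduction to switching costs, mainly in symmetric equilibrium. TON state Markov uniqueness for asymmetric firms and a myopic customer when price constraints are slack. Their argument is that each of two thresholds determines the other, which does not by itself exclude several joint solutions. We do not use that result.

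Sweeting et al. (2022) show numerically that buyer foresight eliminates many equilibria. Their model includes exit, which ours does not. Sweeting and coauthors report a similar effect for the model with forgetting in preliminary work, and Deng et al. (2026) study buyers with bargaining power. Theorem 1 proves uniqueness for any learning and forgetting process in a covered logit duopoly with one equally patient buyer. Its part (c) gives a worst-case bound, for such a buyer, on the kind of loss studied by Besanko et al. (2017). Lewis and Yildirim (2002) obtain uniqueness in a learning model in which the buyer designs the procurement. Blevins and Jeong (2026) give sufficient conditions for Markov uniqueness in continuous-time games with binary actions. Their general condition requires enough impatience.

Without private shocks, Bergemann and Välimäki (1996, 2006) and Kehoe et al. (2018) relate Markov equilibria to the planner's problem. Bergemann and Välimäki (2002) show that, with secret prices and a large buyer, the pure sequential equilibrium payoffs of a repeated duopoly coincide with those of its stage game. Bhaskar (2013) studies monitoring and buyer power when sellers have limited inventories. Harrington and Skrzypacz (2007) show that, when only sales are observed, symmetric punishments cannot sustain collusion in a class of oligopolies, while asymmetric ones can. Theorem 1 excludes asymmetric schemes as well.

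The proof of Theorem 2 uses self-generation (Abreu et al., 1990), enforcement direction by direction (Fudenberg et al., 1994), its extension to stochastic games (Hörner et al., 2011), and the steering argument of Blackwell (1956). Our game has unbounded action sets and a privately informed second mover, so we give a direct proof. The new ingredient is the classification of directions in Step 3, which produces $\mathcal P$ and separates two firms from three.

## Appendix B. Justifications for the Assumptions

As in TON, the market is covered and each customer is a separate game. We therefore do not address punishments that link different customers. Unlike TON, we allow prices below cost, as with introductory offers. If the prices in Theorem 1 are above cost, they remain an equilibrium under a cost floor. We make no uniqueness claim when floors bind, and our other constructions may use prices below cost.

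Bounded prices rule out bubbles. Public strategies rule out agreements in which the customer rewards a firm for a past secret offer. Markov equilibria do not depend on whether prices are observed, so Markov uniqueness in Theorem 1 does not require secrecy.

For Assumption 4, note that each of the recursions is monotone and commutes with adding constants. Hence $\sup_xG_t(x)$ is subadditive in $t$, and the bounded sequence $\sup_xG_t(x)/t$ converges. It thus suffices that $\sup G_t-\inf G_t$ be bounded. If the state is the last seller, $P_kG_t$ does not depend on $x$, and this difference is at most $2\max_k\|w_k\|_\infty+l_+\ln n$. In that case $g_i=w_i(i)-l(i)$. If $l$ is also constant, $e^{\overline g/l}$ is the spectral radius of the matrix $(e^{w_k(j)/l})_{j,k}$.

## Appendix C. Future Directions

Three questions remain open here. The first is how an outside option or a binding price floor changes the two theorems. The second is whether Markov equilibrium is unique with three or more firms when the state is the last seller and $l$ is constant. The third is how much patience the collusive equilibria of Theorem 2 require.

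## Appendix D. Proofs

### D.1 Proof of Proposition 1

Define the margin $m_A$ by $lm_A=p_A-c_A+U_A(A)-U_A(B)$, and define $m_B$ symmetrically. The customer's payoff from firm $k$ is
$$a_k-lm_k+l\varepsilon_k-U_A(B)-U_B(A).$$
She therefore buys from $A$ with probability $F(d-m_A+m_B)$, and $A$ earns $U_A(B)+lm_AF(d-m_A+m_B)$.

The derivative of this payoff in $m_A$ has the sign of $\mu(d-m_A+m_B)-m_A$. This expression decreases strictly in $m_A$ and has one zero, which we call $b(m_B)$. For $m'>m$ we have
$$0\le b(m')-b(m)<m'-m .$$
Indeed, if $b(m')<b(m)$, the argument of $\mu$ rises, which forces $b(m')\ge b(m)$. If $b(m')-b(m)\ge m'-m$, the argument weakly falls, which forces $b(m')\le b(m)$. Both are contradictions.

Suppose the support of $B$'s margin has convex hull $[m,m']$. Then $A$'s expected payoff increases strictly below $b(m)$ and decreases strictly above $b(m')$. So $A$'s support is a point if $m=m'$, and has diameter less than $m'-m$ otherwise. The same holds with the firms exchanged. Hence both supports are points.

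With $z=d-m_A+m_B$, the margins are mutual best responses exactly when $m_A=\mu(z)$ and $m_B=\mu(-z)$. This requires $D(z)=d$, which has one solution, and gives (1).

Prices cancel in the sum of payoffs, which equals $a_B+l\,\mathbb E[(d+\xi)\mathbf 1\{\xi\ge-z\}]=a_B+l\Gamma(d)$. Differentiation gives $\Gamma'(d)=q+(d-z)f(z)/D'(z)$, and $(d-z)f(z)=2q-1$. ∎

We record a consequence of (2). Since $D$ is odd,
$$\Gamma'(d)+\Gamma'(-d)=1,\qquad \Gamma(d)-\Gamma(-d)=d. \tag{9}$$

### D.2 Proof of Proposition 2

The logit formulas say that, for each $i$,
$$V_C=u_i+U_C(i)-p_i-l\ln q_i . \tag{10}$$
Together with $\sum_i q_i=1$, these equations determine $q$ and $V_C$ from the prices.

Let $\overline U_i=\sum_{k\ne i}q_kU_i(k)/(1-q_i)$, which does not depend on $p_i$. Firm $i$ earns $\overline U_i+q_im_i$, where $m_i=p_i-c_i+U_i(i)-\overline U_i$. The derivative in $p_i$ has the sign of $l/(1-q_i)-m_i$, which decreases strictly. So $p_i$ is optimal exactly when $m_i=l/(1-q_i)$. This gives (3) and the price formula. Substituting the price in (10) gives (4).

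Conversely, suppose (3) and (4) hold, and define prices by the stated formula. Then (4) becomes (10), so the purchase probabilities are $q$ and the customer earns $V_C$. By (3), $m_i=l+V_i-\overline U_i=l/(1-q_i)$. Each firm thus optimizes and earns $V_i$. ∎

### D.3 Proof of Lemma 1

In an equilibrium, values are bounded because prices are bounded and shocks are integrable. Current prices and shocks affect the future only through the identity of the seller. The continuation payoffs are therefore the stated $U_j(k)$, and optimality against one-period deviations gives the condition.

Conversely, iterate the single stage condition for $T$ periods. For any strategy of player $j$, the value $V_j(h)$ is at least the expected discounted payoff over those periods plus $\delta_j^T\,\mathbb E V_j(h_T)$. Equality holds for the prescribed strategy. The last term vanishes as $T\to\infty$. ∎

### D.4 Proof of Proposition 3

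Take an equilibrium and put $Z=\sum_j\delta_jV_j$. At each history, $a_k=w_k+P_kZ$. By Lemma 1 and Proposition 1, play is pure, total surplus is given by (5), and
$$V_A=l\pi(d)+\delta_AP_BV_A,\qquad V_B=l\pi(-d)+\delta_BP_AV_B .$$
The only bounded solutions of these equations are (6). Since $V_C=S-V_A-V_B$, we obtain $Z=\Phi(Z)$. The function $Z$ determines all values, and hence all prices and choices.

Conversely, let $Z=\Phi(Z)$ be bounded. Define $S,V_A,V_B$ by (5) and (6), and put $V_C=S-V_A-V_B$. These functions are bounded, and $\sum_j\delta_jV_j=\Phi(Z)=Z$. By Proposition 1, the single stage game at $h$ has an equilibrium with payoffs $V_j(h)$, and its prices are bounded uniformly in $h$. Lemma 1 now applies.

Both constructions preserve dependence on the current state alone. ∎

### D.5 Proof of Theorem 1

For logistic $F$ we have $\mu(z)=1+e^z=1/(1-q)$. Thus $D(z)=z+e^z-e^{-z}$ and $\pi(d)=e^z$. Put $N=1-q+q^2$. Then $D'(z)=N/(q(1-q))$, and (2) yields
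$$\pi'=\frac{q^2}{N},\qquad \Gamma'=\frac{q^2(2-q)}{N},\qquad \frac{d}{dq}\,\frac{q^2(2-q)}{N}=\frac{q(1-q)(4-q+q^2)}{N^2}>0 . \tag{11}$$
Hence $\Gamma$ is strictly convex and $\Gamma'$ maps $\mathbb R$ onto $(0,1)$.

*Part (a).* With a common discount factor, $\Phi(Z)=\delta S$. So $Z=\Phi(Z)$ is equivalent to (8) with $Z=\delta S$. The map
$$(a_A,a_B)\mapsto a_B+l\,\Gamma\big((a_A-a_B)/l\big) \tag{12}$$
has gradient $(\Gamma',1-\Gamma')$, which is a probability vector. It is therefore 1-Lipschitz in the maximum norm.

It follows that the right side of (8) is a $\delta$-contraction on the bounded functions of public histories, and has exactly one fixed point. It also preserves the closed subspace of functions of the current state, so the fixed point lies in that subspace. Proposition 3 completes the argument.

*Part (c).* The planner's value satisfies (8) with $\Gamma$ replaced by $\Gamma^*(d)=\mathbb E(d+\xi)^+=\ln(1+e^d)$. Clearly $\Gamma^*\ge\Gamma$, and the difference is even by (9). The logistic integral gives $\Gamma(d)=\ln(1+e^z)+q(d-z)$. For $d\ge0$ we have $d\ge z\ge 0$, so
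$$\Gamma^*(d)-\Gamma(d)=(1-q)(d-z)+\ln\frac{1+e^{-d}}{1+e^{-z}}\le(1-q)(d-z)=\frac{2q-1}{q}<1. \tag{13}$$
Consequently $\|S^*-S\|_\infty\le\delta\|S^*-S\|_\infty+l_+$. Also $S^*\ge S$, since the planner can copy the equilibrium. The difference in (13) tends to one as $d\to\infty$. Single-state games with a large cost gap therefore show that the bound is sharp.

*Part (b).* Let $R(\theta)=\inf_d\,(\Gamma(d)-\theta d)$. By (13), $-1\le R\le\Gamma(0)$ on $[0,1]$. The function $R$ is concave and upper semicontinuous, hence continuous on $[0,1]$. Convex duality gives $\Gamma(d)=\max_\theta(\theta d+R(\theta))$, with unique maximizer $\theta=\Gamma'(d)$. Substitute this in (8) and use (11). ∎

### D.6 Proof of Proposition 4

For $d\ge0$, (2) gives $\Gamma'(d)\ge q\ge1/2$. Letting $d\to\infty$ shows that $\kappa\ge1$. By symmetry of $f$,
$$\mu'(z)=1-q\frac{f'(z)}{f(z)^2},\qquad \mu'(-z)=1+(1-q)\frac{f'(z)}{f(z)^2}.$$
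Thus $(1-q)\mu'(z)+q\mu'(-z)=1$. Both derivatives are nonnegative, so their sum is at least one and $D'\ge2$. Hence $\Gamma'\le3/2$ and $\kappa\le2$.

*Part (a).* By (9), $|\Gamma'|+|1-\Gamma'|=\max(1,|2\Gamma'-1|)\le\kappa$ everywhere. So (12) is $\kappa$-Lipschitz, and the proof of Theorem 1(a) applies with modulus $\delta\kappa$.

*Part (b).* We first treat the additive loyalty model with arbitrary discount factors. Define
$$K(d)=\delta_C\Gamma(d)+(\delta_A-\delta_C)\pi(d)+(\delta_B-\delta_C)\pi(-d).$$
For a function $Z$ of the state, put $\eta=c_B-c_A+Z(\alpha)-Z(\beta)$. Then $d(\alpha)=\eta+s_\alpha$ and $d(\beta)=\eta-s_\beta$. Transitions do not depend on the current state. Hence $\Phi(Z)-Z$ is equal in the two states exactly when $\Lambda(\eta)=0$, where
$$\Lambda(\eta)=\eta+c_A-c_B+\delta_Cs_\beta-K(\eta+s_\alpha)+K(\eta-s_\beta). \tag{14}$$
For constant $k$ we have $\Phi(Z+k)=\Phi(Z)+\delta_Ck$. Each zero of $\Lambda$ therefore gives exactly one fixed point, and so exactly one Markov equilibrium.

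Since $\pi'=q(1+\mu'(z))/D'(z)\in(0,1)$, the function $K$ is Lipschitz. Thus $\Lambda(\eta)\to\pm\infty$ as $\eta\to\pm\infty$, and a zero with negative derivative forces two more zeros.

With a common discount factor, $K=\delta\Gamma$. Choose $s>0$ with $\delta(2\Gamma'(s)-1)>1$, and take $s_\alpha=s_\beta=s$ and $c_A=c_B$. By (9), $\Lambda(0)=0$ and $\Lambda'(0)=1-\delta(2\Gamma'(s)-1)<0$.

*Part (c).* For the normal density, $D'(z)=3+(2q-1)z/f(z)$. So $\Gamma'>1$ exactly when
$$(2q-1)\left(1-\frac{z(1-q)}{f(z)}\right)>3(1-q).$$
By the expansion of Mills' ratio, the left side is asymptotic to $z^{-2}$ as $z\to\infty$. The right side decays exponentially. Hence $\kappa>1$.

For $z\ge0$ we have $\Gamma'-1\le\chi(z)$, where
$$\chi=\frac{f}{z+3f}-(1-F),\qquad \chi'=f\cdot\frac{(z+3f)^2-1-z^2}{(z+3f)^2}.$$
The last numerator equals $6zf+9f^2-1$. It is positive on $[0,1]$, because $z+3f$ is increasing and exceeds $1.19$ at $0$ and $1.55$ at $1/2$. It decreases on $[1,\infty)$.

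The tabulated values are $f(1.7)=0.09405$, $f(1.8)=0.07895$ and $1-F(1.7)=0.04457$, to five decimals. So the numerator lies in $(0,0.04)$ at $1.7$ and is negative at $1.8$. The maximum of $\chi$ is thus attained in $[1.7,1.8]$, where $\chi'<0.001$. Since $\chi(1.7)<0.0029$, we get $\chi<0.003$ and $\kappa\le1.006$. ∎

### D.7 Proof of Proposition 5

*Part (a).* In (5), the maps $Z\mapsto S$ and $Z\mapsto ld$ have Lipschitz constants $1$ and $2$. Since $0<\pi'<1$, the map $Z\mapsto V_i$ has Lipschitz constant $2/(1-\delta_i)$. The hypothesis makes (7) a contraction, and Proposition 3 applies.

*Part (b).* By (11),
$$K'=\delta_A\frac{q^2}{N}-\delta_B\frac{(1-q)^2}{N}+\delta_C(1-q).$$
The part of the unit cube where $\delta_A+\delta_B\le1+\delta_C$ is the convex hull of all its vertices except $(1,1,0)$. At the origin $K'=0$. At the other six vertices it takes the following values.

| $(\delta_A,\delta_B,\delta_C)$ | $K'$ | contained in |
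|---|---|---|
| $(1,0,0)$ | $q^2/N$ | $(0,1)$ |
| $(0,1,0)$ | $-(1-q)^2/N$ | $(-1,0)$ |
| $(0,0,1)$ | $1-q$ | $(0,1)$ |
| $(1,0,1)$ | $1-q(1-q)^2/N$ | $(0,1)$ |
| $(0,1,1)$ | $q^2(1-q)/N$ | $(0,1)$ |
| $(1,1,1)$ | $q^2(2-q)/N$ | $(0,1)$ |

At each vertex, $K'(d)-K'(d')<1$ for all $d,d'$. By linearity, this holds throughout the region. Thus $\Lambda'>0$, and (14) has exactly one zero.

Now suppose $\delta_A+\delta_B>1+\delta_C$. As $s\to\infty$, $K'(s)-K'(-s)\to\delta_A+\delta_B-\delta_C>1$. Take $s_\alpha=s_\beta=s$ large, and choose $c_A-c_B$ so that $\Lambda(0)=0$. Then $\Lambda'(0)<0$, and there are at least three Markov equilibria.

*Part (c).* Normalize $l=1$, and let $\delta$ be the firms' discount factor. Let them take turns. If the firm whose turn it is sells, the turn passes to its rival. Otherwise static Nash play follows forever, which is worth $V^0=1/(1-\delta)$ to each firm. By Lemma 1 and Proposition 1, this is an equilibrium if
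$$V^{\rm on}=\pi(d)+\delta V^0,\qquad V^{\rm off}=\pi(-d)+\delta V^{\rm on},\qquad d=\delta(V^{\rm on}+V^{\rm off}-2V^0).$$
These equations reduce to
$$z+e^z-e^{-z}=\delta\big[(1+\delta)(e^z-1)+e^{-z}-1\big].$$
Both sides vanish at $z=0$, with slopes $3$ and $\delta^2$. For large $z$ the right side is larger, because $\delta(1+\delta)>1$. So there is a root $z>0$, at which joint profit exceeds $2V^0$ by $d/\delta>0$. ∎

### D.8 Proof of Proposition 6

Let $s=(s_\alpha+s_\beta)/2$ and $\Delta=(s_\alpha-s_\beta)/2$. In (8), substitute
$$S(x)=\widetilde S(x)+\frac{\Delta\,x}{1-\delta\rho}-\frac{c_B+\Delta}{1-\delta}.$$
Then $\widetilde S$ solves (8) for $\widetilde w_A=\Theta+sx$ and $\widetilde w_B=s(1-x)$, with the same function $d$.

Run value iteration for this problem from $S_0=0$. The map (12) is convex and increasing, so every iterate $S_m$ is convex in $x$. Since $x_A-x_B$ is constant, the function
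$$d_m(x)=\big[\Theta+s(2x-1)+\delta(S_m(x_A)-S_m(x_B))\big]/l$$
is nondecreasing in $x$.

The derivatives $J_m=\partial S_m/\partial\Theta$ satisfy $J_0=0$ and
$$J_{m+1}(x)=\Gamma'(d_m(x))\,\big(1+\delta J_m(x_A)\big)+\big(1-\Gamma'(d_m(x))\big)\,\delta J_m(x_B).$$
Suppose $J_m$ is nondecreasing. Then both averaged terms are nondecreasing in $x$, the first is the larger, and its weight is nondecreasing. So $J_{m+1}$ is nondecreasing. By induction, $\partial d_m/\partial\Theta\ge1/l$ for all $m$. In the limit, $d$ and hence $q$ are nondecreasing in $x$ and strictly increasing in $\Theta$.

At $\Theta=0$, symmetry and uniqueness give $q(1-x)=1-q(x)$. From $x=1/2$, firm $A$ then sells with probability $1/2$ at every date. For $\Theta>0$, drive this process and the one for $\Theta=0$ by the same uniform random variables. By monotonicity the state is always at least as high under $\Theta>0$, so the probability of a sale by $A$ is strictly higher. The case $\Theta<0$ is symmetric. ∎

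### D.9 Proof of Theorem 2

Write $H(q)=-\sum_kq_k\ln q_k$. By (10), the expected surplus in a period with purchase probabilities $q$ is $\sum_kq_kw_k+lH(q)$. For any vector $b$, over the closed simplex,
$$\max_q\,\big(q\cdot b+lH(q)\big)=l\ln\sum_ke^{b_k/l},\qquad \min_q\,\big(q\cdot b+lH(q)\big)=\min_kb_k . \tag{15}$$

**Step 1: The polytope and the outer bound.** Induction on $t$ gives $\overline G_t\ge G^i_t+tl_-$ and $\overline G_t\ge\underline G_t+tl_-\ln n$. Hence
$$\overline g\ge g_i+l_-,\qquad \overline g>\underline g. \tag{16}$$
For small $\epsilon>0$, the point with all $v_i=\epsilon$ and $v_C=\overline g-(n+1)\epsilon$ is interior to $\mathcal P$. The constraints imply $0\le v_i\le\overline g-g_j$ for $j\ne i$, and then also bound $v_C$. So $\mathcal P$ is compact.

Consider a pure equilibrium. We have $V_i\ge0$, since a firm can always price at cost. By (4), $V_i+V_C\ge w_i-l+\delta P_i(V_i+V_C)$, and so
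$$V_i+V_C\ge\sum_{t\ge0}\delta^tP_i^t(w_i-l).$$
By (15) and backward induction, the expected undiscounted surplus of the first $T$ periods lies between $\underline G_T(x)$ and $\overline G_T(x)$. Every bounded sequence $(b_t)$ satisfies
$$(1-\delta)\sum_{t\ge0}\delta^tb_t=(1-\delta)^2\sum_{T\ge1}\delta^{T-1}\sum_{t<T}b_t .$$
Assumption 4 therefore implies that all points of $E_\delta(x)$ satisfy the constraints of $\mathcal P$ up to a common error that vanishes as $\delta\to1$. The relaxed polytopes are compact and decrease to $\mathcal P$. Hence $E_\delta(x)$ eventually lies in any given neighborhood of $\mathcal P$.

In Steps 2 to 5, fix a point $v$ in the interior of $\mathcal P$.

**Step 2: Plans.** A *plan of length $T$* specifies, for each $t<T$ and each state $x$, a positive probability vector $q=q_t(x)$ and vectors $y_t(x,k,x')\in\mathbb R^{n+1}$. These vectors must be uniformly bounded. Their means $\bar y(k)=\sum_{x'}P_k(x,x')\,y_t(x,k,x')$ must satisfy, for every firm $i$,
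$$\sum_{k\ne i}q_k\bar y_i(k)=-lq_i,\qquad \bar y_i(i)+\bar y_C(i)=l+l\ln q_i-w_i . \tag{17}$$

Suppose a payoff vector $V$ is promised today, and $(V+y_t(x,k,x'))/\delta$ is promised after a sale by $k$ and a move to $x'$. Then $U(k)=V+\bar y(k)$, and (17) is exactly (3) and (4). The prices are $p_i=c_i+l-\bar y_i(i)$. Neither (17) nor the prices depend on $V$ or $\delta$.

Along a path of states and sellers, write $Y=\sum_{t<T}(v+y_t)$. Steps 3 and 4 prove the following.

*Claim.* For every unit vector $\lambda\in\mathbb R^{n+1}$, some plan has $\lambda\cdot Y\le-1$ on every path from every state.

**Step 3: Classification of directions.** Fix a positive $q$ and $\lambda\ne0$. We ask which values $r_k=\lambda\cdot\bar y(k)$ are compatible with (17). This linear system is solvable exactly when its right sides satisfy every linear relation among its left sides. Such a relation is an identity in $\bar y$ of the form
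$$\sum_kq_k\nu_k\,\lambda\cdot\bar y(k)=\sum_i\sigma_i\sum_{k\ne i}q_k\bar y_i(k)+\sum_i\tau_i\big(\bar y_i(i)+\bar y_C(i)\big).$$
Comparing coefficients gives
$$\tau_k=q_k\nu_k\lambda_k=q_k\nu_k\lambda_C\quad\text{for all }k,\qquad \sigma_i=\nu_k\lambda_i\quad\text{for all }k\ne i .$$
A relation is thus determined by $\nu$. Suppose $\nu\ne0$.

- Suppose $\lambda_i\ne0$ for two different firms. For each of them, $\nu_k$ is constant over $k\ne i$. Since $n\ge3$, the two index sets overlap, so $\nu$ is constant. Then $\lambda_k=\lambda_C$ for all $k$.
- Suppose $\lambda_i\ne0$ for exactly one firm. The $\nu_k$ with $k\ne i$ have a common value $\nu'$, and $\nu'\lambda_C=0=\nu_i(\lambda_i-\lambda_C)$. So either $\lambda_C=0$ and $\nu_i=0$, or $\lambda_C=\lambda_i$ and $\nu'=0$.
- Suppose $\lambda_i=0$ for all firms. Then $\lambda_C\ne0$ forces $\nu=0$, a contradiction.

Let $\mathbf e_j$ be the coordinate vectors and $\mathbf 1$ their sum. We have shown that there is no nonzero relation unless $\lambda$ is a multiple of $\mathbf 1$, $\mathbf e_i$ or $\mathbf e_i+\mathbf e_C$ for some firm $i$. For each of these vectors there is one relation up to scale. It imposes, respectively,
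$$\sum_kq_kr_k=-\sum_kq_kw_k-lH(q),\qquad \sum_{k\ne i}q_kr_k=-lq_i,\qquad r_i=l+l\ln q_i-w_i . \tag{18}$$

Each plan below uses finitely many vectors $q$ and bounded right sides. Taking the minimum-norm solution $\bar y$ therefore gives a uniform bound.

If the unit vector $\lambda$ is not a multiple of one of the exceptional vectors, take $T=1$, uniform $q$, $r_k=-\lambda\cdot v-1$ and $y_0(x,k,x')=\bar y(k)$. This proves the Claim for such $\lambda$.

**Step 4: The exceptional directions.** Let $\lambda$ be $\mathbf 1$, $\mathbf e_i$ or $\mathbf e_i+\mathbf e_C$. Given probabilities $q=q_t(x)$, set $\varphi_T=0$ and define backwards, respectively,
$$\varphi_t=\sum_kq_k(w_k+P_k\varphi_{t+1})+lH(q),$$
$$\varphi_t=\frac{lq_i+\sum_{k\ne i}q_kP_k\varphi_{t+1}}{1-q_i},$$
$$\varphi_t=w_i-l-l\ln q_i+P_i\varphi_{t+1}.$$
In each case $r_k=P_k\varphi_{t+1}(x)-\varphi_t(x)$ satisfies (18), so a corresponding $\bar y$ exists. Put
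$$y_t(x,k,x')=\bar y(k)+\frac{\lambda}{|\lambda|^2}\big(\varphi_{t+1}(x')-P_k\varphi_{t+1}(x)\big).$$
This has mean $\bar y(k)$, and $\lambda\cdot y_t=\varphi_{t+1}(x')-\varphi_t(x)$. On every path from $x_0$, therefore,
$$\lambda\cdot Y=T\,\lambda\cdot v-\varphi_0(x_0).$$

To prove the Claim for both $\lambda/|\lambda|$ and $-\lambda/|\lambda|$, it suffices to place $\varphi_0/T$ on either side of $\lambda\cdot v$, with a margin that is uniform in $x_0$ and in large $T$.

- Let $\lambda=\mathbf 1$. Fix $T$, and at each step maximize, or at each step minimize, over a finite grid of positive vectors $q$. By (15) and uniform continuity, a fine enough grid puts $\varphi_0$ within $1$ of $\overline G_T$, or of $\underline G_T$. Now use $\underline g<\mathbf 1\cdot v<\overline g$ and Assumption 4.
- Let $\lambda=\mathbf e_i$, and keep $q$ constant. Then $\varphi_0/T$ lies between $l_-q_i/(1-q_i)$ and $l_+q_i/(1-q_i)$. This is above $v_i$ for $q_i$ near one. It is below $v_i$ for $q_i$ near zero, since $v_i>0$.
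- Let $\lambda=\mathbf e_i+\mathbf e_C$, and keep $q$ constant. Then $(\varphi_0-G^i_T)/T$ lies between $l_-|\ln q_i|$ and $l_+|\ln q_i|$. For large $T$, $\varphi_0/T$ is above $v_i+v_C$ when $q_i$ is near zero. It is below when $q_i$ is near one, since $v_i+v_C>g_i$.

This proves the Claim.

**Step 5: Construction of the equilibrium.** The plan for $\lambda$ has bounded $Y$, so it satisfies $\lambda'\cdot Y\le-1/2$ for all $\lambda'$ near $\lambda$. By compactness of the sphere, finitely many plans cover all unit directions in this sense. Let $\overline T$ bound their lengths, let $M$ bound $\sum_t|v+y_t|$ over all their paths, and put $L=M^2+1$.

Write the promised payoff vector as $V=v/(1-\delta)+\zeta$, starting from $\zeta=0$. The update in Step 2 becomes
$$\zeta\mapsto(\zeta+v+y_t)/\delta .$$
Play proceeds in blocks. At the start of a block, select a plan that covers the direction $\zeta/|\zeta|$, or any of the plans if $\zeta=0$. Follow it to its end.

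Suppose $|\zeta|\le L$ at the start of a block. Then
$$|\zeta+Y|^2\le|\zeta|^2-|\zeta|+M^2\le L^2-1 .$$
The second inequality holds at $|\zeta|=0$ and $|\zeta|=L$, and hence in between by convexity. The value of $\zeta$ at the end of the block differs from $\zeta+Y$ by at most $(\delta^{-\overline T}-1)(L+M)$. For $\delta$ close to one, this is less than $L-\sqrt{L^2-1}$. So $|\zeta|\le L$ at the start of every block.

The promised payoffs and the prices are thus bounded functions of the public history, and (3) and (4) hold at every history. By Proposition 2 and Lemma 1, they define a pure equilibrium. Its average payoff is $v$.

Finally, for each $\epsilon>0$ the polytope $\mathcal P$ has a finite $\epsilon$-net of interior points. All of them lie in $E_\delta(x)$ for $\delta$ close to one. Together with Step 1, this gives Hausdorff convergence. ∎

### D.10 Proof of Corollary 1

By Theorem 2 it suffices to maximize over $\mathcal P$.

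*Part (a).* Step 1 above gives $v_i\le\overline g-\max_{j\ne i}g_j$. Equality holds at the point with $v_j=0$ for the other firms, $v_C=\max_{j\ne i}g_j$ and $v_i=\overline g-v_C$. By (16), this point lies in $\mathcal P$ and has $v_i\ge l_-$.

*Part (b).* Here $\overline g=w+l\ln n$ and $g_i=w-l$. Hence $\sum_{j\ne i}v_j\le l(1+\ln n)$, where the sum runs over firms. This bounds the smallest profit by $l(1+\ln n)/(n-1)$. The bound is attained when every $v_i$ takes this value and $v_C=w-l-v_i$. The static profit is $l/(n-1)$, by (3) with $q_i=1/n$ and $U=0$. ∎

### D.11 Proof of Proposition 7

Let $l=1$ and $X=\{0,1,2,3\}$. In state $0$, a purchase from firm $k$ leads to state $k$, which is absorbing.

By Proposition 2, any positive shares $q$ are supported in an absorbing state by taking $w_i=\ln q_i+1/(1-q_i)$. The values are then $V_i=q_i/((1-q_i)(1-\delta))$ and $V_C=0$. Use the shares
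$$\Big(\tfrac{1-\theta}2,\ \theta,\ \tfrac{1-\theta}2\Big),\qquad\Big(\theta,\ \tfrac{1-\theta}2,\ \tfrac{1-\theta}2\Big),\qquad\Big(\tfrac13,\tfrac13,\tfrac13\Big)$$
in states $1$, $2$ and $3$. In state $0$ we then have $U_1(1)=U_2(2)$, $U_1(3)=U_2(3)$, and
$$U_1(2)-U_1(3)=U_2(1)-U_2(3)=M:=\frac{\delta}{1-\delta}\Big(\frac{\theta}{1-\theta}-\frac12\Big).$$
Choose $\theta\in(1/3,1)$ so that $M=4+6\ln2$.

In state $0$, take $q=(\tfrac12,\tfrac14,\tfrac14)$ and
$$w_i=\ln q_i+\frac1{1-q_i}+\overline U_i-U_i(i),$$
with $\overline U_i$ as in D.2. Then (3) and (4) hold with $V_C=0$, so Lemma 1 gives a Markov equilibrium. In state $0$,
$$w_1-w_2=\ln2+\frac23+\frac M2-\frac{2M}3=0 .$$
With zero costs, the game is therefore unchanged when firms $1$ and $2$, together with states $1$ and $2$, are exchanged. The exchange yields a second Markov equilibrium, with shares $(\tfrac14,\tfrac12,\tfrac14)$ in state $0$. ∎
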